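# Time–Accuracy Trade-Offs for a Sequence Clustering Problem: Exact Exponents for Categorical Data under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of $M$ out of $N$ points of a Euclidean sequence, with two-sided bounds on the gaps between the chosen indices, so as to minimize the sum of squared distances to their centroid. A polynomial asymptotically exact algorithm is known when $M\ge\beta N$ for a constant $\beta>0$. We ask what a given accuracy costs without this assumption. For categorical sequences, whose points are standard basis vectors, we find the exact answer under the randomized Strong Exponential Time Hypothesis (SETH). For every fixed $\varepsilon\in(0,1/2)$ other than $1/6,1/10,1/14,\dots$, the optimal exponent of $N$ for a $(1+\varepsilon)$-approximation is $\lceil 1/(4\varepsilon)+1/2\rceil$. For arbitrary points, this determines the exponent asymptotically up to a factor of four. Polynomial asymptotically exact algorithms exist when $M=N^{1-o(1)}$. Under the randomized Exponential Time Hypothesis (ETH), they do not exist on the class $M\ge N^{1-a}$ for any $a>0$, even if only two consecutive gap lengths are allowed.

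**Keywords:** Sequence clustering · Minimum variance · Gini impurity · Approximation scheme · Asymptotic exactness · Fine-grained complexity

## 1 Introduction

This paper concerns the search for a quasi-periodic subsequence of minimum variance. The problem models the detection of a recurring state in a time series. Khamidullin, Khandeev and Panasenko [1] showed that its relative error can be made to vanish in polynomial time, provided that the state occupies a constant fraction of the series. Our aim is to find out how the running time must grow with the accuracy when the state is rare.

Section 2 states the problem, reviews earlier work and lists the results. Section 3 treats an auxiliary linear problem. The algorithms are given in Sect. 4 and the lower bounds in Sect. 5.

## 2 Problem Statement, Related Problems, and Earlier Results

**Problem 1.** The input consists of points $y_1,\dots,y_N\in\mathbb R^d$ and positive integers $M>1$ and $T_{\min}\le T_{\max}\le N$. A set $\mathcal M=\{n_1<\dots<n_M\}\subseteq\{1,\dots,N\}$ is *feasible* if
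$$T_{\min}\le n_j-n_{j-1}\le T_{\max},\qquad j=2,\dots,M. \tag{1}$$
Find a feasible set that minimizes
$$F(\mathcal M)=\sum_{n\in\mathcal M}\|y_n-\bar y(\mathcal M)\|^2,\qquad \bar y(\mathcal M)=\frac1M\sum_{n\in\mathcal M}y_n .$$

We assume that a feasible set exists. We write $\mathcal M^*$ for an optimal set, $y^*$ for its centroid and $F^*$ for its value.

An instance is *categorical* if every $y_n$ is a standard basis vector $e_i$. It is then given as a word of length $N$ over the *symbols* $1,\dots,N$. If symbol $i$ makes up a fraction $f_i$ of $\mathcal M$, then
$$F(\mathcal M)=M\Big(1-\sum_i f_i^2\Big), \tag{2}$$
so $F/M$ is the Gini impurity of the subsequence. For $T_{\min}=1$ and $T_{\max}=N$, this case is solved by taking the most frequent symbols first. Its difficulty therefore comes entirely from (1).

Problem 1 is strongly NP-hard for $T_{\min}<T_{\max}$ [2]. It has a polynomial 2-approximation algorithm [3] and, in fixed dimension, an FPTAS [4].

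For $M\ge\beta N$ and fixed $\beta$, $\varepsilon$ and failure probability, the algorithm of [1] finds a $(1+\varepsilon)$-approximation in $O(dMN^2)$ time. With $O(dMN^3)$ time it is *asymptotically exact*: its relative error and failure probability tend to zero as $N\to\infty$. That paper also treats a weighted 2-clustering problem, which is not considered here.

Without (1), Problem 1 is the $M$-variance problem. Shenmaier [5] gave a PTAS for it in which the exponent of $N$ is $2/\varepsilon+1$. Recent exact methods can be found in [6]. We know of no earlier lower bound on the exponent needed to approximate Problem 1 with a fixed error.

Our main results are as follows. ETH and SETH are always meant for randomized algorithms.

1. For categorical instances, every integer $t\ge2$ and every fixed $\varepsilon>1/(4t-2)$, a $(1+\varepsilon)$-approximation can be found deterministically in $O(N^t\log N)$ time (Theorem 2).
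2. Under SETH, for $\varepsilon<1/(4t-6)$ it cannot be found in $O(N^{t-\delta})$ time for any $\delta>0$ (Theorem 3).
3. The condition $M\ge\beta N$ for asymptotic exactness in polynomial time can be relaxed to $M=N^{1-o(1)}$. Under ETH, it cannot be relaxed to $M\ge N^{1-a}$ for any $a>0$ (Corollary 2).

Under SETH, the categorical problem thus has the following complexity.

| Approximation ratio | $(\frac76,\frac32)$ | $(\frac{11}{10},\frac76)$ | $(\frac{15}{14},\frac{11}{10})$ | $(\frac{19}{18},\frac{15}{14})$ | … |
|---|---|---|---|---|---|
| Optimal exponent of $N$ | 2 | 3 | 4 | 5 | … |

The lower bound draws on several known ideas. Its algebraic test is a variant of the Aaronson–Wigderson protocol [7], which underlies the distributed PCPs of [8] and their multiparty version [9]. Interactive protocols were embedded into longest common subsequence instances in [10, 11]. The commutation of linear hashing with Reed–Solomon encoding is used, for example, in [12].

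Here the assignment is stored in the unknown centroid, and constraints (1) keep the prover from changing its messages too often. An encoding of rate about $1/2$ then gives precisely the gap at which our algorithm stops working.

## 3 Auxiliary Problem

**Problem 2.** Given numbers $g(1),\dots,g(N)$ and $M,T_{\min},T_{\max}$, find a feasible set that maximizes $\sum_{n\in\mathcal M}g(n)$.

Dynamic programming solves Problem 2 in $O(NM(T_{\max}-T_{\min}+1))$ time [1, 3]. We need a faster method for sparse weights.

**Lemma 1.** *Let $T_{\min}<T_{\max}$, and let $g\ge0$ be given by the list of its $K$ nonzero values. Then Problem 2 is solvable in $O((K+1)M\log N)$ time.*

*Proof.* Consider the at most $KM$ pairs $(n,j)$ with $g(n)>0$, $1\le j\le M$ and
$$1+(j-1)T_{\min}\le n\le N-(M-j)T_{\min}.$$
Represent $(n,j)$ by the point $(n-jT_{\min},\,jT_{\max}-n)$ of weight $g(n)$. Its coordinates add up to $j(T_{\max}-T_{\min})$. Hence, for distinct pairs, the point of $(n',j')$ is coordinatewise at least that of $(n,j)$ if and only if
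$$j'>j\quad\text{and}\quad (j'-j)T_{\min}\le n'-n\le(j'-j)T_{\max}.$$

The pairs $(n_j,j)$ with $g(n_j)>0$ of a feasible set therefore form a coordinatewise monotone sequence. Conversely, every such sequence extends to a feasible set of at least the same weight. To extend it, split each difference $n'-n$ into $j'-j$ admissible gaps, and use gaps $T_{\min}$ at both ends.

A heaviest monotone sequence is found by sorting the points lexicographically and maintaining prefix maxima over the second coordinate in a balanced tree. ∎

For $c\in\mathbb R^d$, let $\mathcal M(c)$ be a feasible set minimizing $\sum_{n\in\mathcal M}\|y_n-c\|^2$. Finding it is an instance of Problem 2. This sum equals $F(\mathcal M)+M\|c-\bar y(\mathcal M)\|^2$, so
$$F(\mathcal M(c))\le\sum_{n\in\mathcal M^*}\|y_n-c\|^2=F^*+M\|c-y^*\|^2. \tag{3}$$

## 4 Approximation Algorithms

The first algorithm works for arbitrary points. It is a routine variant of the algorithm of [1], analyzed by the sampling argument of [13]. We include it for comparison with the lower bounds.

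**Algorithm $\mathcal A_1$.**

*Input:* an instance of Problem 1, $\varepsilon>0$ and $\gamma\in(0,1/2)$.

*Step 1.* Put $r=\lceil1/\varepsilon\rceil+1$.

*Step 2.* Repeat $\lceil r(N/M)^r\ln(1/\gamma)\rceil$ times: draw $r$ indices uniformly and independently, let $c$ be the mean of the corresponding points, and compute $\mathcal M(c)$.

*Output:* the computed set with the least value of $F$.

**Theorem 1.** *Algorithm $\mathcal A_1$ solves $O(r(N/M)^r\ln(1/\gamma))$ instances of Problem 2 and returns a $(1+\varepsilon)$-approximation with probability at least $1-\gamma$.*

*Proof.* All $r$ indices lie in $\mathcal M^*$ with probability $(M/N)^r$. Conditioned on this, $M\|c-y^*\|^2$ has expectation $F^*/r$. By Markov's inequality, it is at most $\varepsilon F^*$ with probability at least $1-1/(r\varepsilon)\ge1/r$. By (3), each repetition succeeds with probability at least $(M/N)^r/r$. ∎

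For categorical instances, about a quarter as many points have to be guessed. Fix an integer $t\ge2$ and $\varepsilon\in(\frac1{4t-2},1]$. Choose $\delta\le1/2$ such that $1/\delta$ is a positive integer and
$$t\delta^2\le\Big(\varepsilon-\frac1{4t-2}\Big)\frac{\varepsilon}{1+\varepsilon}. \tag{4}$$

**Algorithm $\mathcal A_2$.**

*Input:* a categorical instance of Problem 1.

*Step 1.* If $T_{\min}=T_{\max}$, examine the at most $N$ feasible sets and return the best one.

*Step 2.* Find the *frequent* symbols, namely those that occur at least $\delta M$ times in the word.

*Step 3.* For every set $A$ of at most $t$ frequent symbols, including the empty set, and every vector $c=\sum_{i\in A}c_ie_i$ with $c_i\in\{\delta,2\delta,\dots,1\}$, compute $\mathcal M(c)$. For this, apply Lemma 1 to $g(n)=\langle y_n,c\rangle$.

*Output:* the computed set with the least value of $F$.

**Lemma 2.** *If $p_1\ge p_2\ge\dots\ge0$ is a finitely supported sequence with sum 1, then*
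$$\sum_{i>t}p_i^2\le\frac1{4t-2}\Big(1-\sum_ip_i^2\Big).$$

*Proof.* Let $Q$ be the left-hand side. We may assume $p_t>0$. Write $\sum_{i>t}p_i=zp_t$, and let $\theta$ be the fractional part of $z$. Since $p_i\le p_t$ for $i>t$, convexity gives
$$Q\le p_t^2(\lfloor z\rfloor+\theta^2)=p_t^2\big(z-\theta(1-\theta)\big).$$
Also,
$$1-\sum_ip_i^2=\sum_{i\ne j}p_ip_j\ge p_t^2\big(t(t-1)+2tz+z^2\big)-Q .$$
Therefore
$$1-\sum_ip_i^2-(4t-2)Q\ge p_t^2\big[(z-t)(z-t+1)+(4t-1)\theta(1-\theta)\big].$$
The product $(z-t)(z-t+1)$ is negative only for $t-1<z<t$, where it equals $-\theta(1-\theta)$. So the bracket is nonnegative. ∎

**Theorem 2.** *For fixed $t\ge2$ and $\varepsilon\in(\frac1{4t-2},1]$, Algorithm $\mathcal A_2$ finds a $(1+\varepsilon)$-approximation for a categorical instance in time*
$$O\big(N^2(N/M)^{t-2}\log N\big)\subseteq O(N^t\log N).$$

*Proof.* Number the symbols so that $y^*=(p_1,p_2,\dots)$ is nonincreasing.

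Suppose that $p_1\ge1/(1+\varepsilon)$. Then symbol 1 is frequent, and $c=e_1$ is tried. By (3), it gives a value of at most $2M(1-p_1)$. Since $F^*\ge2Mp_1(1-p_1)$, this is at most $(1+\varepsilon)F^*$.

Otherwise $F^*\ge M(1-p_1)\ge M\varepsilon/(1+\varepsilon)$. The algorithm tries $c=\sum_{i\le t}\delta\lfloor p_i/\delta\rfloor e_i$, because all symbols in its support are frequent. By Lemma 2 and (4),
$$M\|c-y^*\|^2\le M\sum_{i>t}p_i^2+Mt\delta^2\le\varepsilon F^*,$$
and (3) gives the accuracy bound.

Steps 1 and 2 take $O(NM\log N)$ time. There are $O(N/M)$ frequent symbols, so each index has positive weight for $O((N/M)^{t-1})$ vectors $c$. By Lemma 1, Step 3 takes $O((N/M)^{t-1}NM\log N)$ time. This also covers the evaluation of $F$. ∎

## 5 Lower Bounds

We use the following hypotheses [14] on bounded-error randomized algorithms for formulas with $v$ variables.

- **ETH.** For some $\delta>0$, 3-SAT cannot be solved in $O(2^{\delta v})$ time.
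- **SETH.** For each $\delta>0$ there is $k$ such that $k$-SAT cannot be solved in $O(2^{(1-\delta)v})$ time.

By the sparsification lemma [15], both hypotheses are unchanged if formulas have at most $Dv$ clauses, where the constant $D$ may depend on $k$ and $\delta$. An approximation algorithm is required to succeed with probability at least $2/3$.

**Theorem 3.** *Fix an integer $t\ge2$, a number $0<\varepsilon<1/(4t-6)$ and a rational $a\in(0,1]$. Consider $(1+\varepsilon)$-approximation of Problem 1 on categorical instances with $M\ge N^{1-a}$.*

1. *Under SETH, if $at>1$, it is impossible in $O(N^{at-\delta})$ time for any $\delta>0$.*
2. *Under ETH, there is an absolute constant $\kappa>0$ such that it is impossible in $O(N^{\kappa at})$ time whenever $\kappa at\ge1$.*

*For $a\le1/2$, both statements hold even if $T_{\max}=T_{\min}+1$. All these statements also hold for points of $\{0,1\}^d$ with $d=O(\log N)$ in place of categorical instances.*

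The proof turns a formula into an algebraic test, the test into a table, and the table into a word.

Let $\varphi$ be a $k$-CNF formula with $v$ variables and at most $Dv$ clauses. Let $\eta\in(0,1)$ be the reciprocal of an integer, and put
$$m=2t-2,\qquad \Lambda=(m/\eta)^t,\qquad s=\lceil\sqrt{Dv}\,\rceil .$$
The quantities $k,D,t,a,\eta$ are constants as $v\to\infty$. We write $[s]=\{1,\dots,s\}$.

### 5.1 An Algebraic Test

Let $\mathbb F$ be the field whose size $q=2^b$ is the least power of two with $q\ge\Lambda ks/\eta$. Then $b=O(\log v)$. Put $\ell=\lceil v/(tb)\rceil$. After adding dummy variables, identify assignments $\mathbb F_2$-linearly with tuples $x=(x_1,\dots,x_t)\in(\mathbb F^\ell)^t$.

By repeating clauses and literals, assume that there are exactly $s^2$ clauses, indexed by $(\alpha,\nu)\in[s]^2$, with $k$ literals each. Fix distinct $\xi_1,\dots,\xi_s\in\mathbb F$. Let $Z_{\nu j}(x;\cdot)$ be the polynomial of degree less than $s$ whose value at $\xi_\alpha$ is 1 if $x$ falsifies literal $j$ of clause $(\alpha,\nu)$, and 0 otherwise. For $\rho\in\mathbb F$, define the polynomial
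$$P_{x,\rho}(\sigma)=\sum_{\nu=1}^s\rho^{\nu-1}\prod_{j=1}^kZ_{\nu j}(x;\sigma).$$
Let $\mathcal P$ be the set of polynomials of degree less than $ks$ that vanish at $\xi_1,\dots,\xi_s$.

**Lemma 3.**

1. *If $x$ satisfies $\varphi$, then $P_{x,\rho}\in\mathcal P$ for all $\rho$. Otherwise, $P_{x,\rho}\in\mathcal P$ for fewer than $s$ values of $\rho$.*
2. *Let $\ell'=tksb$ and $\mathcal U=(\mathbb F^{\ell'})^t$. There are $\mathbb F$-linear maps $H_\sigma:\mathbb F^\ell\to\mathbb F^{\ell'}$, $\sigma\in\mathbb F$, and a function $V:\mathbb F^2\times\mathcal U\to\mathbb F$, all computable in time polynomial in $v$, such that*
$$V(\rho,\sigma,H_\sigma x)=P_{x,\rho}(\sigma)\quad\text{for all }x,\rho,\sigma .$$
*Here $H_\sigma x=(H_\sigma x_1,\dots,H_\sigma x_t)$.*

*Proof.* (1) The value $P_{x,\rho}(\xi_\alpha)$ is the sum of $\rho^{\nu-1}$ over the violated clauses $(\alpha,\nu)$. If there are none, it is zero. Otherwise it is a nonzero polynomial in $\rho$ of degree less than $s$.

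(2) Fix $\sigma$. By Lagrange interpolation, each of the $ksb$ bits of the values $Z_{\nu j}(x;\sigma)$ is an $\mathbb F_2$-affine function of $x$.

Fix a nonzero $\mathbb F_2$-linear map $\tau:\mathbb F\to\mathbb F_2$. The functionals $w\mapsto\tau(h\cdot w)$, $h\in\mathbb F^\ell$, are distinct. By counting, they are all the $\mathbb F_2$-linear functionals on $\mathbb F^\ell$. Each bit therefore has the form
$$\text{const}+\tau(h_1\cdot x_1)+\dots+\tau(h_t\cdot x_t),$$
and $h_1,\dots,h_t$ can be found by linear algebra. Take these $tksb$ vectors as the rows of $H_\sigma$. The function $V$ recovers the bits by this formula and substitutes the resulting values into the definition of $P_{x,\rho}(\sigma)$. ∎

Fix distinct $\zeta_1,\dots,\zeta_m\in\mathbb F$. For any $t$-tuple $x$ of vectors of equal length over $\mathbb F$, define its Reed–Solomon encoding by
$$x^{(i)}=x_1+\zeta_ix_2+\dots+\zeta_i^{t-1}x_t,\qquad i\in[m].$$
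Any $t$ of these vectors may be prescribed arbitrarily, and they determine $x$. By linearity,
$$(H_\sigma x)^{(i)}=H_\sigma\big(x^{(i)}\big). \tag{5}$$

### 5.2 The Table

Put $L=\max(|\mathcal P|,|\mathcal U|)/\eta$, and fix linear orders on $\mathbb F$, $\mathcal P$, $\mathcal U$ and $\mathbb F^\ell$. The rows of the table are the tuples
$$(\rho,\lambda,\sigma,\mu,i)\in\mathbb F\times[L]\times\mathbb F\times[L]\times[m],$$
and its columns are the tuples
$$(\rho,P,\lambda,\sigma,u,\mu,i,w)\in\mathbb F\times\mathcal P\times[L]\times\mathbb F\times\mathcal U\times[L]\times[m]\times\mathbb F^\ell .$$
Both are ordered lexicographically. A cell is *filled* if its row and column agree in $\rho,\lambda,\sigma,\mu,i$, and
$$P(\sigma)=V(\rho,\sigma,u),\qquad H_\sigma w=u^{(i)}. \tag{6}$$
A filled cell contains the symbol $(i,w)$, whose *colour* is $i$.

Informally, $\rho$ and $\sigma$ are the challenges of a verifier, while $P$ and $u$ are the answers of a prover. The counters $\lambda$ and $\mu$ repeat the checks many more times than a monotone path can change its answers.

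Since $\log L=O(\sqrt v\log^2v)$, the numbers of rows and columns are
$$R=2^{o(v)},\qquad C=2^{v/t+o(v)}. \tag{7}$$
A *chain* is a set of filled cells in distinct rows whose columns are nondecreasing from top to bottom.

**Lemma 4.**

1. *If $\varphi$ is satisfiable, then some chain meets every row and uses only one symbol of each colour.*
2. *Let $\varphi$ be unsatisfiable, and let the symbols have weights $p(i,w)\ge0$ with $\sum_wp(i,w)\le1$ for each $i$. Then the cells of any chain have total weight at most $R\big(\frac{t-1}m+5\eta\big)$.*

*Proof.* (1) Let $x$ satisfy $\varphi$. In each row, take the cell with the same $\rho,\lambda,\sigma,\mu,i$ and with $P=P_{x,\rho}$, $u=H_\sigma x$ and $w=x^{(i)}$. It exists and is filled by Lemma 3 and (5). As $P$ depends only on $\rho$, and $u$ only on $\sigma$, these columns are ordered in the same way as the rows.

(2) Call a symbol *heavy* if its weight exceeds $\eta$. There are at most $m/\eta$ heavy symbols. Let $\mathcal L$ be the set of assignments $x$ such that $(i,x^{(i)})$ is heavy for at least $t$ colours $i$. Each such $x$ is determined by $t$ heavy symbols, so $|\mathcal L|\le\Lambda$.

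Fix a chain. From now on, "cells" means cells of this chain. A *round* consists of the $m$ rows with a common prefix $(\rho,\lambda,\sigma,\mu)$. Choose a round uniformly at random, and consider four events.

- $E_1$: $P_{x,\rho}\in\mathcal P$ for some $x\in\mathcal L$. By Lemma 3, $\Pr E_1\le\Lambda s/q\le\eta$.

- $E_2$: two cells with row prefix $(\rho,\lambda)$ have different coordinates $P$. For fixed $\rho$, the coordinate $P$ is nondecreasing along the chain, so it changes fewer than $|\mathcal P|$ times. Hence $\Pr E_2\le|\mathcal P|/L\le\eta$.

- $E_3$: neither $E_1$ nor $E_2$ occurs, there are cells with row prefix $(\rho,\lambda)$, and their common coordinate $P$ satisfies $P(\sigma)=P_{x,\rho}(\sigma)$ for some $x\in\mathcal L$. Here $P$ depends only on $(\rho,\lambda)$. It differs from each $P_{x,\rho}$, $x\in\mathcal L$, because $E_1$ fails. All degrees are less than $ks$, so $\Pr E_3\le\Lambda ks/q\le\eta$.

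- $E_4$: $E_2$ does not occur, and two cells of the round have different coordinates $u$. Fix $(\rho,\lambda,\sigma)$ for which $E_2$ fails. The cells with this row prefix share the column prefix $(\rho,P,\lambda,\sigma)$, so $u$ is nondecreasing along them. Hence $\Pr E_4\le|\mathcal U|/L\le\eta$.

Suppose that none of these events occurs and that the round has $t$ cells with heavy symbols $(i,w_i)$, $i\in I$. These cells have distinct colours and common coordinates $P$ and $u$. Let $x$ be the assignment with $x^{(i)}=w_i$ for $i\in I$. Then $x\in\mathcal L$.

By (5) and (6), the encodings of $H_\sigma x$ and $u$ agree on $I$, so $u=H_\sigma x$. Consequently
$$P(\sigma)=V(\rho,\sigma,H_\sigma x)=P_{x,\rho}(\sigma).$$
This means that $E_3$ occurs, a contradiction.

Thus, outside the four events, a round has weight at most $t-1+m\eta$. Every round has weight at most $m$. The mean weight of the $R/m$ rounds is therefore at most $t-1+5m\eta$. ∎

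### 5.3 The Sequence

Put
$$(\Delta,B_0,B_1)=\begin{cases}(C,\,0,\,1),&a>1/2,\\ (1,\,C,\,C/\eta),&a\le1/2.\end{cases}$$
Replace each row of the table by $B_0$ empty rows followed by $B_1$ duplicates of that row. The stretched table has $R'=R(B_0+B_1)$ rows. Let $T=R'\Delta+C$, and let $J$ be the least positive integer with $J(R'T+C)\ge(2T)^{1/a}$. Set
$$N=J(R'T+C),\qquad M=JR',\qquad T_{\min}=T,\qquad T_{\max}=T+\Delta .$$

The word contains $J$ copies of the stretched table. Number copies, rows and columns from zero. The symbol of a filled cell $(r,c)$ of copy $h$ is written at position
$$1+(hR'+r)T+(hC+c). \tag{8}$$
These positions are distinct and at most $N$. Each remaining position receives a new symbol that occurs nowhere else.

We have $N/M\le2T\le N^a$, so $M\ge N^{1-a}$. By (7), $T=2^{v/t+o(v)}$. The length $R'T+C$ of one copy is $2^{v/t+o(v)}$ if $a>1/2$, and $2^{2v/t+o(v)}$ if $a\le1/2$. In both cases
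$$N=2^{v/(at)+o(v)}, \tag{9}$$
and the word can be written in $N^{1+o(1)}$ time.

**Lemma 5.** *If $\varphi$ is satisfiable, then $F^*\le M(1-\frac1m+\eta)$. Otherwise, $F^*\ge M(1-\frac1{2m}-4\eta)$.*

*Proof.* Suppose that $\varphi$ is satisfiable. In every copy, select the cells of the chain from Lemma 4(1) in all duplicate rows. Call the term $hC+c$ in (8) the *offset*. Successive selected cells have offset increments in $[0,C]$, including at the passage between two copies.

If $\Delta=C$, this selection is already feasible. If $\Delta=1$, then $C$ empty rows lie between successive cells with different offsets. Select one position for each of these rows, raising the offset by one at a time until it reaches its next value. In the initial empty rows, use the first offset.

In both cases we obtain $M$ positions with gaps in $[T,T+\Delta]$. Each of the $m$ symbols of the chain has frequency at least $(1-\eta)/m$. By (2) and $m\ge2$,
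$$F^*/M\le1-(1-\eta)^2/m\le1-1/m+\eta .$$

Now let $\varphi$ be unsatisfiable, and let $\mathcal M$ be feasible. Suppose that two of its elements, $j\ge1$ steps apart, are cells $(r,c)$ and $(r',c')$ of the same copy, in this order. By (1),
$$jT\le(r'-r)T+c'-c\le j(T+\Delta).$$
Since $|c'-c|<C\le T$, the left inequality gives $j\le r'-r<R'$. If $j<r'-r$, the right inequality gives $T-C<j\Delta<R'\Delta=T-C$, which is impossible. Hence $r'-r=j$ and $c'\ge c$.

It follows that the filled cells of $\mathcal M$ split into $JB_1$ chains of the original table, one for each copy and each duplicate number. Since $JB_1R\le M$, each colour occupies at most $M/m$ elements of $\mathcal M$. If $f$ denotes the frequencies in $\mathcal M$, Lemma 4(2) therefore applies with $p=mf$.

The sum of squared frequencies equals the mean of $f(y_n)$ over $n\in\mathcal M$. Symbols outside the table have frequency at most $1/M\le\eta$. So this mean is at most
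$$\eta+\frac{JB_1R}{mM}\Big(\frac{t-1}m+5\eta\Big)\le\frac1{2m}+4\eta,$$
where we used $m=2(t-1)\ge2$. Formula (2) completes the proof. ∎

*Proof of Theorem 3.* As $\eta\to0$, the ratio of the two bounds in Lemma 5 tends to
$$\frac{1-1/(2m)}{1-1/m}=1+\frac1{4t-6}>1+\varepsilon .$$
Fix $\eta$ for which this ratio exceeds $1+\varepsilon$. The value of any $(1+\varepsilon)$-approximate solution then decides whether $\varphi$ is satisfiable.

By (9), an $O(N^{at-\delta})$-time algorithm would decide satisfiability in time $2^{(1-\delta')v+o(v)}$, including the construction. Here $\delta'=\min(\delta,at-1)/(at)>0$ does not depend on $k$ or $D$. This contradicts SETH.

Under ETH, there are $D$ and $\kappa>0$ such that 3-SAT with at most $Dv$ clauses has no $O(2^{2\kappa v})$-time algorithm. An $O(N^{\kappa at})$-time approximation with $\kappa at\ge1$ would solve it in time $2^{\kappa v+o(v)}$, a contradiction.

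For $a\le1/2$, the construction has $T_{\max}=T_{\min}+1$.

It remains to reduce the dimension. By [16], for every fixed $\eta'>0$ there is a polynomial-time encoding of $N$ symbols by binary words of length $d=O(\log N)$ whose pairwise Hamming distances lie in $(1\pm\eta')d/2$. Replace the symbols by these words. Since
$$F(\mathcal M)=\frac1M\sum_{n,n'\in\mathcal M,\ n<n'}\|y_n-y_{n'}\|^2,$$
every value of $F$ is multiplied by a factor in $(1\pm\eta')d/4$. For small $\eta'$, the gap remains greater than $1+\varepsilon$. ∎

**Corollary 1.** *Assume SETH, and let $\varepsilon\in(0,1/2)\setminus\{1/6,1/10,1/14,\dots\}$. The infimum of the exponents $\omega$ for which categorical instances can be $(1+\varepsilon)$-approximated in $O(N^\omega)$ time is $\lceil1/(4\varepsilon)+1/2\rceil$.*

*Proof.* This integer $t$ satisfies $t\ge2$ and $1/(4t-2)<\varepsilon<1/(4t-6)$. Apply Theorem 2, and Theorem 3 with $a=1$. ∎

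**Corollary 2.** *On any class of instances with $M=N^{1-o(1)}$, Problem 1 has a polynomial asymptotically exact algorithm, with relative error $O(\log(2N/M)/\log N)$ and failure probability at most $1/N$. Under ETH, for no $a>0$ does it have a polynomial asymptotically exact algorithm on the class $M\ge N^{1-a}$, even for categorical instances with $T_{\max}=T_{\min}+1$.*

*Proof.* For the first statement, put $r=\lfloor\ln N/\ln(2N/M)\rfloor$. Then $r\to\infty$ and $(N/M)^r\le N$. For large $N$, apply Theorem 1 with $\varepsilon=1/(r-1)$ and $\gamma=1/N$.

For the second statement, we may assume that $a\le1/2$ is rational. Suppose that an asymptotically exact algorithm runs in $O(N^\omega)$ time, where $\omega\ge1$. Choose $t\ge2$ with $\kappa at\ge\omega$. For all large $N$, the algorithm has error at most $1/(4t)$ with probability at least $2/3$. This contradicts Theorem 3. ∎

## 6 Conclusion

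When the cluster occupies a constant fraction of the sequence, one polynomial degree suffices for every fixed accuracy [1]. We have shown that, under ETH, this fails as soon as the fraction may be $N^{-a}$. Under SETH, the required degree for categorical sequences is a step function on $0<\varepsilon<1/2$, with jumps at $1/6,1/10,1/14,\dots$.

For arbitrary points, Theorems 1 and 3 place the optimal exponent between $1/(4\varepsilon)$ and $1/\varepsilon+O(1)$ under SETH. We have not determined the leading constant in that case. The categorical exponent at the jump points and for $\varepsilon\ge1/2$ is also left open.

## References

1. Khamidullin, S., Khandeev, V., Panasenko, A.: Randomized algorithms for some sequence clustering problems. In: LION 2020. LNCS. Springer, Cham (2020)
2. Kel'manov, A.V., Pyatkin, A.V.: On the complexity of some problems of choosing a subsequence of vectors. Zh. Vychisl. Mat. Mat. Fiz. **52**(12), 2284–2291 (2012)
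3. Kel'manov, A.V., Romanchenko, S.M., Khamidullin, S.A.: Approximation algorithms for some intractable problems of choosing a vector subsequence. J. Appl. Ind. Math. **6**(4), 443–450 (2012)
4. Kel'manov, A.V., Romanchenko, S.M., Khamidullin, S.A.: An approximation scheme for the problem of finding a subsequence. Numer. Anal. Appl. **10**(4), 313–323 (2017)
5. Shenmaier, V.V.: An approximation scheme for a problem of search for a vector subset. J. Appl. Ind. Math. **6**(3), 381–386 (2012)
6. Sudoso, A.M., Aloise, D.: Optimality guarantees for minimum variance subset selection via semidefinite programming. arXiv:2611.13220 (2026)
7. Aaronson, S., Wigderson, A.: Algebrization: a new barrier in complexity theory. ACM Trans. Comput. Theory **1**(1), article 2 (2009)
8. Abboud, A., Rubinstein, A., Williams, R.: Distributed PCP theorems for hardness of approximation in P. In: FOCS 2017. arXiv:1706.06407
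9. Karthik C. S., Laekhanukit, B., Manurangsi, P.: On the parameterized complexity of approximating dominating set. J. ACM **66**(5) (2019)
10. Abboud, A., Rubinstein, A.: Fast and deterministic constant factor approximation algorithms for LCS imply new circuit lower bounds. In: ITCS 2018
11. Chen, L., Goldwasser, S., Lyu, K., Rothblum, G.N., Rubinstein, A.: Fine-grained complexity meets IP = PSPACE. In: SODA 2019. arXiv:1805.02351
12. Ames, S., Hazay, C., Ishai, Y., Venkitasubramaniam, M.: Ligero: lightweight sublinear arguments without a trusted setup. In: ACM CCS 2017
13. Inaba, M., Katoh, N., Imai, H.: Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In: SoCG 1994, pp. 332–339
14. Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. J. Comput. Syst. Sci. **62**(2), 367–375 (2001)
15. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63**(4), 512–530 (2001)
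16. Naor, J., Naor, M.: Small-bias probability spaces: efficient constructions and applications. SIAM J. Comput. **22**(4), 838–856 (1993)
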